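# The exact range of weights in a splitting method for monotone operators and bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting method of Hao, Liu and Cho averages a nonexpansive mapping, with weight $\alpha_n$, and a composition of two forward–backward steps. We determine all weight sequences for which it converges weakly to a solution of every consistent problem, under their remaining assumptions on step sizes and errors. Reich's condition $\sum\alpha_n(1-\alpha_n)=\infty$ must be supplemented by a second condition, which depends on the order in which the weights approach $0$ and $1$. For every sequence violating the second condition, we construct a nonexpansive mapping, two compact skew operators and a two-valued step-size sequence for which the iterates have no weak limit.

*Keywords:* Monotone operator, bifunction, splitting method, weak convergence, counterexample.

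*2020 MSC:* 47H05, 47H09, 47J25, 65J15.

## 1. Introduction and Preliminaries

Convergence theorems for splitting methods usually keep each control sequence away from the ends of its natural range. For the iteration $x_{n+1}=\alpha_nSx_n+(1-\alpha_n)x_n$ this precaution is unnecessary: if $S$ is nonexpansive and has a fixed point, Reich's condition $\sum\alpha_n(1-\alpha_n)=\infty$ gives weak convergence [16]. This article finds the exact condition for the method of Hao, Liu and Cho [12], in which $S$ is averaged with two consecutive forward–backward steps instead of the identity.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $A:C\to H$ is $\kappa$-inverse-strongly monotone, where $\kappa>0$, if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ on $C$. A bounded linear operator $G$ is skew if $G^*=-G$. The resolvent of a maximal monotone operator $B$ is $J_r=(I+rB)^{-1}$. For a bifunction $F:C\times C\to\mathbb R$, we use the usual conditions:

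- (R1) $F(x,x)=0$;
- (R2) $F(x,y)+F(y,x)\le0$;
- (R3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (R4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for $t>0$ and $x\in H$ there is a unique $z=T_tx\in C$ with $tF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$, and $T_t$ is firmly nonexpansive [5, 8]. We write $Sol(F,M)$ for the set of $x\in C$ with $F(x,y)+\langle Mx,y-x\rangle\ge0$ for all $y\in C$.

The method of [12] starts from $x_1\in C$ and sets
$$
z_n=T_{t_n}(x_n-t_nMx_n),\qquad x_{n+1}=\alpha_nSx_n+(1-\alpha_n)J_{r_n}(z_n-r_nAz_n+e_n).\tag{1.1}
$$
Its assumptions, apart from those on the weights, are the following.

- (H1) $S:C\to C$ is nonexpansive, $F$ satisfies (R1)–(R4), $A$ and $M$ are inverse-strongly monotone with constants $\kappa_A$ and $\kappa_M$, and $B$ is maximal monotone with domain in $C$.
- (H2) $\Omega:=Fix(S)\cap Z\ne\emptyset$, where $Z:=Sol(F,M)\cap(A+B)^{-1}(0)$.
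- (H3) $0<\underline r\le r_n\le\overline r<2\kappa_A$, $\ 0<\underline t\le t_n\le\overline t<2\kappa_M$, and $\sum\|e_n\|<\infty$.

Call $\{\alpha_n\}\subset[0,1]$ *admissible* if (1.1) converges weakly to a point of $\Omega$ whenever (H1)–(H3) hold. Theorem 2.1 of [12] treats weights bounded away from $0$ and $1$. Put $\beta_n=1-\alpha_n$. We prove that $\{\alpha_n\}$ is admissible if and only if the following two conditions hold.

**(W1)** $\sum\alpha_n\beta_n=\infty$.

**(W2)** There is $K\ge1$ such that, for all integers $K\le l<m<n$,
$$
\sum_{l\le j<m}\beta_j\ge K\quad\text{and}\quad\sum_{m\le j<n}\alpha_j\ge K\qquad\Longrightarrow\qquad\sum_{l\le j<n}\alpha_j\beta_j\ge\frac1K .
$$

Rounding $\alpha_j$ to the nearer of $0$ and $1$ changes it by at most $2\alpha_j\beta_j$. Thus (W2) forbids nearly binary strings with many zeros in a first part and many ones in a second part. These zeros and ones need not be consecutive, but their order matters. With exponents denoting repetition, the concatenation of the blocks $(\frac12,1^k,0^k)$, $k\ge1$, is admissible, and that of the blocks $(\frac12,0^k,1^k)$ is not.

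The closest earlier results are as follows. Aharoni and Censor [1] allowed weights with divergent sums for projections in finite dimensions, and Bauschke and Borwein [3] studied weighted averages of firmly nonexpansive mappings in Hilbert space. For averages of two mappings with an outer relaxation, Iemoto and Takahashi [13] reached a common fixed point with weights bounded away from $0$ and $1$, and Moudafi [15] treated a vanishing weight under additional hypotheses. Unrestricted products were studied by Dye and Reich [10]. For one linear nonexpansive mapping, (W1) even gives strong convergence [2]. By contrast, Example 2.6 shows that (W1) does not give weak convergence of (1.1), even with linear data and constant step sizes. It also shows that admissible weights need not give $\|x_n-Sx_n\|\to0$, on which the proof in [12] depends.

Our counterexample uses three known ideas. Prescribing a decelerating orbit on a sphere and then extending the mapping goes back to Genel and Lindenstrauss [11]; see also Bauschke and Tung [4]. Passing a vector through orthogonal directions with small loss is familiar from products of projections [14]. Sums of Bernoulli variables were used to estimate Mann iterates in [9].

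We need four lemmas.

**Lemma 1.1** ([7])**.** *If $S:C\to C$ is nonexpansive, $u_k\in C$, $u_k\rightharpoonup u$ and $u_k-Su_k\to0$, then $Su=u$.*

**Lemma 1.2** (Kirszbraun–Valentine [17])**.** *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next lemma is standard.

**Lemma 1.3.** *Assume (H1)–(H3), and put $U_n=J_{r_n}(I-r_nA)T_{t_n}(I-t_nM)$. Then $U_n$ is nonexpansive and fixes each point of $Z$. Moreover:*

(a) *there is $c>0$ with $\|U_nx-p\|^2\le\|x-p\|^2-c\|x-U_nx\|^2$ for all $n$, $x\in C$ and $p\in Z$;*

(b) *if $u_k\in C$, $u_k\rightharpoonup u$ and $u_k-U_{n_k}u_k\to0$, then $u\in Z$.*

*Proof.* Let $\Psi_r$ be either $J_r(I-rA)$ or $T_r(I-rM)$, and let $\kappa$ be the corresponding constant. The fixed point set of $\Psi_r$ is $(A+B)^{-1}(0)$ or $Sol(F,M)$, respectively. For $r<2\kappa$, firm nonexpansiveness and inverse-strong monotonicity give
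$$
\|\Psi_rx-\Psi_ry\|^2\le\|x-y\|^2-\Big(1-\frac r{2\kappa}\Big)\|(I-\Psi_r)x-(I-\Psi_r)y\|^2 .
$$
Applying this to both factors of $U_n$ proves (a). In (b), it shows that the displacements of both factors tend to $0$.

Let $r\le s$, $v=x-\Psi_rx$ and $w=x-\Psi_sx$. Monotonicity of $B$, or (R2), gives $\langle v-w,v/r-w/s\rangle\le0$. Hence $(\|v\|-\|w\|)(\|v\|/r-\|w\|/s)\le0$, so $\|v\|\le\|w\|$. The two displacements therefore still tend to $0$ for the fixed steps $\underline t$ and $\underline r$, and Lemma 1.1 gives (b). □

**Lemma 1.4.** *Let $0=\tau_0<\tau_1<\cdots$ have nonincreasing increments. Put $Q_i=(\tau_i,\tau_i+1)$ and $Q(\Sigma)=\bigcup_{i\in\Sigma}Q_i$, and let $|\cdot|$ denote Lebesgue measure. For finite index sets $\Sigma,\Sigma'$,*
$$
|Q(\Sigma+1)\setminus Q(\Sigma'+1)|\le|Q(\Sigma)\setminus Q(\Sigma')| .
$$
*In particular, $|Q_{i+1}\cap Q(\Sigma'+1)|\ge|Q_i\cap Q(\Sigma')|$.*

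*Proof.* By adding the elements of $\Sigma$ to $\Sigma'$ one at a time, we reduce to $\Sigma=\{i\}$. Let $u$ and $v$ be the distances from $\tau_i$ to the nearest points $\tau_j$, $j\in\Sigma'$, with $j\le i$ and with $j\ge i$. A distance is infinite if there is no such point. Then
$$
|Q_i\setminus Q(\Sigma')|=\big(\min\{u,1\}+\min\{v,1\}-1\big)_+ .
$$
Shifting all indices by one does not increase $u$ or $v$. □

## 2. Main results

**Theorem 2.1.** *Assume (H1)–(H3), and let $\{\alpha_n\}\subset[0,1]$ satisfy (W1) and (W2). Then the sequence (1.1) converges weakly to a point of $\Omega$.*

*Proof.* We first remove the errors, as in [6]. The error-free iteration restarted from $x_N$ stays within $\sum_{n\ge N}\|e_n\|$ of $\{x_n\}$. If each restarted sequence converges weakly to a point of the closed set $\Omega$, then so does $\{x_n\}$. We may thus assume that $x_{n+1}=\alpha_nSx_n+\beta_nU_nx_n$.

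*Step 1. Basic estimates.* Put $\rho_n=\|x_n-Sx_n\|$ and $\sigma_n=\|x_n-U_nx_n\|$. For $p\in\Omega$, define the nonnegative numbers
$$
\Delta_n=\|x_n-p\|^2-\|Sx_n-p\|^2,\qquad\Delta_n'=\|x_n-p\|^2-\|U_nx_n-p\|^2 .
$$
Then
$$
\|x_n-p\|^2-\|x_{n+1}-p\|^2=\alpha_n\Delta_n+\beta_n\Delta'_n+\alpha_n\beta_n\|Sx_n-U_nx_n\|^2 .
$$
So $\|x_n-p\|$ is nonincreasing, and Lemma 1.3(a) yields
$$
\sum_n\big(\alpha_n\Delta_n+\beta_n\Delta_n'+\beta_n\sigma_n^2+\alpha_n\beta_n\rho_n^2\big)<\infty.\tag{2.1}
$$
By (W1), $\liminf(\rho_n+\sigma_n)=0$. Lemmas 1.1 and 1.3(b) give a weak cluster point in $\Omega$. There is only one such point, because $\langle x_n,p-p'\rangle$ converges for all $p,p'\in\Omega$. Translate it to the origin and take $p=0$ from now on.

Call a sequence of indices $n_k\to\infty$ *null* if $x_{n_k}\rightharpoonup0$. We have shown that $\{n_k\}$ is null whenever $\rho_{n_k}+\sigma_{n_k}\to0$.

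Expanding $\|Sx_n-q\|^2\le\|x_n-q\|^2$ and its analogue for $U_n$ gives
$$
\langle Sx_n-x_n,q\rangle\ge-\tfrac12\Delta_n\quad(q\in Fix(S)),\qquad\langle U_nx_n-x_n,q\rangle\ge-\tfrac12\Delta'_n\quad(q\in Z).\tag{2.2}
$$
The point $v=\alpha_nSx_n+\beta_nx_n$ satisfies $\|v-Sv\|\le\|v-Sx_n\|+\|x_n-v\|=\rho_n$ and $\|x_{n+1}-v\|=\beta_n\sigma_n$. Hence
$$
\rho_{n+1}\le\rho_n+2\beta_n\sigma_n.\tag{2.3}
$$

*Step 2. If $n_k\to\infty$ and $\rho_{n_k}\to0$, then $\{n_k\}$ is null.* Passing to a subsequence, suppose that $x_{n_k}\rightharpoonup q$. Then $q\in Fix(S)$. Choose $m_k$ with $1\le\sum_{j=n_k}^{m_k}\beta_j\le2$. By (2.1) and the Cauchy–Schwarz inequality, $\sum_{j=n_k}^{m_k}\beta_j\sigma_j\to0$. Thus there are $j_k\in[n_k,m_k]$ with $\sigma_{j_k}\to0$. By (2.3), also $\rho_{j_k}\to0$, so $\{j_k\}$ is null. By (2.2),
$$
\langle x_{j_k},q\rangle\ge\langle x_{n_k},q\rangle-\frac12\sum_{j\ge n_k}\alpha_j\Delta_j-\|q\|\sum_{j=n_k}^{m_k}\beta_j\sigma_j .
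$$
In the limit, $0\ge\|q\|^2$.

*Step 3. Two rules for going backwards.* Let $n_k\to\infty$. We claim the following.

(i) If $m_k\ge n_k$, $\sum_{n_k\le j<m_k}\alpha_j\to0$ and $\{m_k\}$ is null, then $\{n_k\}$ is null.

(ii) If $\alpha_{n_k}\to1$ and $\{n_k+1\}$ is null, then $\{n_k\}$ is null.

Again suppose that $x_{n_k}\rightharpoonup q$. In (i), we may assume $n_k<m_k$. Then $\beta_{n_k}\to1$, so $\sigma_{n_k}\to0$ and $q\in Z$. By (2.2),
$$
\langle x_{m_k},q\rangle\ge\langle x_{n_k},q\rangle-\frac12\sum_{j\ge n_k}\beta_j\Delta'_j-\|q\|\sum_{n_k\le j<m_k}\alpha_j\rho_j .
$$
Since $\{\rho_j\}$ is bounded, $q=0$.

In (ii), we have $Sx_{n_k}\rightharpoonup0$ and $\Delta_{n_k}\to0$. Nonexpansiveness gives
$$
\langle x_{n_k},x_{n_i}\rangle\le\langle Sx_{n_k},Sx_{n_i}\rangle+\tfrac12(\Delta_{n_k}+\Delta_{n_i}).
$$
Letting $i\to\infty$ and then $k\to\infty$, we get $q=0$.

*Step 4. Conclusion.* Suppose that $x_{m_k}\rightharpoonup q\ne0$. By Step 2, there is $\delta>0$ with $\rho_{m_k}\ge2\delta$ for large $k$. Let $l_k-1$ be the last index before $m_k$ at which $\rho_j<\delta$. Since $\liminf\rho_n=0$, we have $l_k\to\infty$. By (2.3),
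$$
\delta\le2\Big(\sum_{l_k-1\le j<m_k}\beta_j\Big)^{1/2}\Big(\sum_{j\ge l_k-1}\beta_j\sigma_j^2\Big)^{1/2}.
$$
Therefore $\sum_{l_k\le j<m_k}\beta_j\to\infty$.

Choose positive numbers $\eta_k\to0$ with $\eta_k^{-2}\sum_{j\ge l_k}\alpha_j\beta_j\rho_j^2\to0$. Let $n_k$ be the first index after $m_k$ with $\rho_{n_k}<\eta_k$. By Step 2, $\{n_k\}$ is null. For large $k$ we have $\rho_j\ge\eta_k$ on $[l_k,n_k)$, so
$$
\sum_{l_k\le j<n_k}\alpha_j\beta_j\to0.\tag{2.4}
$$
Now (W2) forces $\sum_{m_k\le j<n_k}\alpha_j<K$ for large $k$. Hence at most $2K$ indices in $[m_k,n_k)$ have $\alpha_j\ge\frac12$. Pass to a subsequence on which their number is constant. By (2.4), the weights at these indices tend to $1$, and the sum of the other weights in $[m_k,n_k)$ tends to $0$.

Starting from $\{n_k\}$ and applying (i) and (ii) alternately, a fixed finite number of times, we find that $\{m_k\}$ is null. This contradiction proves that $x_n\rightharpoonup0$. □

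For the converse we take $C=H$, $A=M=0$, $e_n=0$, $r_n=1$, $t_n\in\{1,2\}$ and
$$
F(x,y)=\langle Gx,y-x\rangle,
$$
where $B$ and $G$ are skew. These choices are allowed by (H1) and (H3), with $\kappa_A=\kappa_M=2$. Then $U_n=U^{(t_n)}$, where
$$
U^{(t)}=(I+B)^{-1}(I+tG)^{-1}.
$$

The next lemma shows that sufficiently many zero weights, however they are interleaved with ones, can steer a fixed vector of an isometry $V$ into a direction in which $V$ has not yet been evaluated.

**Lemma 2.2.** *For each $\varepsilon>0$ there is an integer $L$ with the following property. Let $\gamma_a,\dots,\gamma_{c-1}\in[0,1]$ end with a string of zeros and ones that contains at least $L$ zeros. Then there exist a separable Hilbert space $Y\supset E_0=L^2(0,1)$, an orthogonal operator $V$ on $Y$ equal to $I$ on $E_0$, finite-rank skew operators $B,G$, steps $t_n\in\{1,2\}$, and unit vectors $y_a,\dots,y_c$ with $y_a=g:=\mathbf 1_{(0,1)}$, such that:*

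(a) $\sum_{n=a}^{c-1}\|y_{n+1}-\gamma_nVy_n-(1-\gamma_n)U^{(t_n)}y_n\|\le\varepsilon$;

(b) *$\|B\|+2\|G\|\le\varepsilon$, and hence $\|U^{(t)}-I\|\le\varepsilon$ for $t=1,2$;*

(c) *$f:=y_c$ is orthogonal to $E_0$ and to every $y_n$ with $n<c$ and $\gamma_n\ne0$;*

(d) *the projection of each $y_n$ onto $E_0$ is a nonnegative multiple of $g$.*

*Proof.* Let $\ell\ge2$ be a power of $2$, and put $d=2^{\ell^2}$. Choose a power of two $\Lambda$ such that the unit sphere of $\mathbb R^d$ is a union of $\Lambda$ sets of diameter at most $1/\ell$. Put $P=\Lambda^2\ell^3$ and $L=4P$. All constants in $O(\cdot)$ below are absolute. We prove (a) and (b) with $O(1/\ell)$ in place of $\varepsilon$, which suffices.

*Blocks.* The *mass* of a set of indices is the sum of $1-\gamma_n$ over it. Divide a final segment of the binary string into consecutive blocks with masses
$$
P/\ell,\ P,\ P/2,\ \dots,\ 2\ell,\ \ell,
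$$
in this order. The remaining initial interval has mass at least $P$. As long as its mass $\mu$ exceeds $4P$, cut from its left end the shortest block of mass at least $\mu/2$. What is finally left forms one more block, with mass in $[P,4P]$.

Number all blocks $\mathcal I_1,\dots,\mathcal I_h$ from left to right, and let $\mu_i$ be their masses. Let $\mathcal I_s$ be the first block in the displayed list, so that $1<s<h$. If $\mu_s$ is omitted, consecutive masses have ratios in $[\frac14,4]$. Summing two geometric series gives $\sum_{i\ne s}1/\mu_i=O(1/\ell)$.

*Spaces.* For $\min\mathcal I_s\le n\le c$, define the integer $N(n)=-\sum_{n\le j<c}\gamma_j$. Let $\mathcal D$ be a set of $\ell^2$ positive integers containing all positive differences of the values of $N$ at the $\ell$ zeros in $\mathcal I_h$. On $\mathbb R^d=\bigotimes_{\delta\in\mathcal D}\mathbb R^2$, let $R$ be the tensor product of the rotations through $\pi/(2\delta)$, and put $v=\bigotimes(1,0)$. Then
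$$
\langle R^jv,v\rangle=\prod_{\delta\in\mathcal D}\cos\frac{\pi j}{2\delta}=0\qquad(j\in\mathcal D).\tag{2.5}
$$
Let $Y=E_0\oplus\dots\oplus E_h$. The summands, the operator $V$ and unit vectors $u_n^i\in E_i$ are given in the table, where $\{b_j\}$ is the standard basis of $\ell^2(\mathbb Z)$.

| Range of $i$ | $E_i$ | $V$ on $E_i$ | $u^i_n$ |
|---|---|---|---|
| $i=0$ | $L^2(0,1)$ | $I$ | $g$ |
| $0<i<s$ | $\mathbb R$ | $I$ | $1$ |
| $s\le i<h$ | $\mathbb R^d$ | $R$ | $R^{N(n)}v$ |
| $i=h$ | $\ell^2(\mathbb Z)$ | $b_j\mapsto b_{j+1}$ | $b_{N(n)}$ |

Wherever these vectors are defined, $u^i_{n+1}=\gamma_nVu^i_n+(1-\gamma_n)u^i_n$.

*Operators.* For $i\ne s$, call $n\in\mathcal I_i$ *active* if $\gamma_n<1$. Among the $\Lambda^2\ell^2$ zeros in $\mathcal I_s$, choose $\Lambda\ell^2$ whose vectors $u_n^s$ lie within $1/\ell$ of one another. These are the active indices of $\mathcal I_s$. Let $v^*$ be one of their vectors.

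For $i\ne s$, there is a finite-rank partial isometry $W_i:E_{i-1}\to E_i$ with $W_iu_n^{i-1}=u_n^i$ for all active $n\in\mathcal I_i$. This is immediate for $i<h$. For $i=h$ it follows from (2.5), since both families are orthonormal when indexed by the distinct values of $N(n)$. Let $W_s$ map $1\in E_{s-1}$ to $v^*$.

Extend $W_i$ by zero and put $\Gamma_i=W_i-W_i^*$. For active $n\in\mathcal I_i$,
$$
\Gamma_iu_n^{i-1}=u_n^i,\qquad\Gamma_iu_n^i=-u_n^{i-1},\tag{2.6}
$$
exactly if $i\ne s$, and with errors at most $1/\ell$ if $i=s$.

Set $\omega_i=\pi/(2\mu_i)$ for $i\ne s$ and $\omega_s=\pi/(2\Lambda\ell^2)$. Define
$$
\Gamma^{(1)}=\sum_{i\text{ odd}}\omega_i\Gamma_i,\quad\Gamma^{(2)}=\sum_{i\text{ even}}\omega_i\Gamma_i,\quad B=\Gamma^{(2)}-2\Gamma^{(1)},\quad G=\Gamma^{(1)}-\Gamma^{(2)}.
$$
Then $B+tG=-\Gamma^{(t)}$ for $t=1,2$. The terms of each $\Gamma^{(t)}$ act on mutually orthogonal subspaces, so $\|B\|+2\|G\|=O(1/\ell)$. This proves (b).

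*Vectors.* For $n\in\mathcal I_i$, let $t_n$ have the parity of $i$ if $n$ is active, and the opposite parity otherwise. For $\min\mathcal I_i\le n\le\max\mathcal I_i+1$, put
$$
y_n=\cos\theta_n\,u_n^{i-1}+\sin\theta_n\,u_n^i,
$$
where $\theta_n$ is $\omega_i$ times the mass of the active indices of $\mathcal I_i$ preceding $n$. The angle runs from $0$ to $\pi/2$ in each block, so the definitions agree at the junctions and (d) holds.

We have $f=b_0\in E_h$. If $n\in\mathcal I_h$ and $\gamma_n\ne0$, then $N(n)\le-1$. The vectors in earlier blocks have no component in $E_h$. This proves (c).

*Errors.* Put $\bar\omega_i=\max\{\omega_j:|j-i|\le2\}$. We have
$$
U^{(t)}=I-B-tG+(I+B)^{-1}(B^2+tBG)+t^2U^{(t)}G^2 .
$$
Since $\Gamma_j$ acts only on $E_{j-1}\oplus E_j$, it follows that
$$
U^{(t)}y_n-y_n=\Gamma^{(t)}y_n+O(\bar\omega_i^2)\qquad(n\in\mathcal I_i).
$$
The $n$th term in (a) vanishes if $\gamma_n=1$. Otherwise $\gamma_n=0$ or $Vy_n=y_n$, and the term equals
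$$
\|y_{n+1}-y_n-(1-\gamma_n)(U^{(t_n)}y_n-y_n)\| .
$$

If $n\in\mathcal I_i$ is active, then $\Gamma^{(t_n)}y_n=\omega_i\Gamma_iy_n$. By (2.6) and Taylor's formula, the term is $(1-\gamma_n)O(\bar\omega_i^2)$, with an additional $O(\omega_s/\ell)$ if $i=s$.

The remaining indices are the inactive zeros of $\mathcal I_s$. For them, $y_{n+1}=y_n$ and $\|\Gamma^{(t_n)}y_n\|\le\omega_{s-1}+\omega_{s+1}=O(1/P)$.

The sum in (a) is therefore
$$
O\Big(\sum_i\mu_i\bar\omega_i^2+\Lambda\ell^2\frac{\omega_s}{\ell}+\frac{\mu_s}{P}\Big).
$$
The last two terms are $O(1/\ell)$. For $|i-s|>2$, we have $\mu_i\bar\omega_i^2=O(1/\mu_i)$. For $|i-s|\le2$, we have $\mu_i\bar\omega_i^2=O(P\omega_s^2)=O(1/\ell)$. This proves (a). □

**Theorem 2.3.** *Let $\{\alpha_n\}\subset[0,1]$ be any sequence violating (W2). On a separable infinite-dimensional Hilbert space there exist a nonexpansive mapping $S$ with $S0=0$, compact skew operators $B,G$, steps $t_n\in\{1,2\}$ and a point $x_1$ such that*
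$$
x_{n+1}=\alpha_nSx_n+(1-\alpha_n)(I+B)^{-1}(I+t_nG)^{-1}x_n
$$
*does not converge weakly.*

*Proof.* The iterate will be close to the sum of an indicator function travelling to infinity and an auxiliary unit vector. In each forbidden string, the zeros steer the auxiliary vector by Lemma 2.2. The mapping $S$ then turns it into a second indicator function at the origin. The following ones carry this function up to the first, where the two merge and release a new auxiliary vector.

*Step 1. The schedule.* Put $\varepsilon_k=2^{-k}\varepsilon_0$, where $\varepsilon_0\in(0,1)$ is a small absolute constant. Let $a_1=i_1=1$.

Given $a_k$ and $i_k$, let $L_k$ be the integer of Lemma 2.2 for $\varepsilon=\varepsilon_k/a_k$. Choose $l<m<n$ violating (W2) for
$$
K=\max\{a_k,\ L_k+1,\ i_k+2,\ 2/\varepsilon_k\}.
$$
Rounding the weights in $[l,n)$ changes them by at most $\varepsilon_k$ in total. It produces at least $L_k$ zeros in $[l,m)$ and at least $i_k+1$ ones in $[m,n)$. Let $c_k$ be the position of the first of these ones, and $d_k-1$ the position of the $(i_k+1)$st.

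Choose an integer $\nu_k\ge(c_k+i_k+1)/\varepsilon_k^2$, and put $i_{k+1}=i_k+\nu_k^4$. Let $a_{k+1}$ be the least index such that
$$
\sum_{d_k\le j<a_{k+1}}\alpha_j\ge\nu_k^4-\nu_k^3.\tag{2.7}
$$
It exists because the failure of (W2) implies $\sum\alpha_j=\infty$.

Let $\gamma_j$ be the rounded weight on $[l,d_k)$, and let $\gamma_j=\alpha_j$ elsewhere in $[a_k,a_{k+1})$. Then $\sum_j|\gamma_j-\alpha_j|\le\varepsilon_0$.

Apply Lemma 2.2 on $[a_k,c_k)$ with $\varepsilon=\varepsilon_k/a_k$. Denote its objects by $Y_k,E_{0,k},V_k,B_k,G_k,g_k,f_k$ and $y_n$. Use its steps on $[a_k,c_k)$, and put $t_n=1$ elsewhere. Let
$$
H=L^2(0,\infty)\oplus Y,\qquad Y=\bigoplus_kY_k,\qquad V=\bigoplus_kV_k .
$$
Let $B$ and $G$ vanish on $L^2(0,\infty)$ and equal $B_k$ and $G_k$ on $Y_k$. By Lemma 2.2(b), they are compact and skew.

*Step 2. The mapping $S$.* Put $\tau_0=0$, $\tau_1=2$, and $\tau_{i+1}=\tau_i+2\nu_k^{-4}$ for $i_k\le i<i_{k+1}$. Since $\nu_{k+1}>i_{k+1}>\nu_k$, Lemma 1.4 applies. Write $q_i=\mathbf 1_{Q_i}$. Then $\tau_{i_k}=2k$ and
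$$
\|q_i-q_j\|^2\le4|i-j|\,\nu_k^{-4}\qquad(i,j\ge i_k).\tag{2.8}
$$
For $0\le m\le1$, let $g_k(m)=\mathbf 1_{(0,m)}\in E_{0,k}$. For $0\le j\le i_k$, define
$$
\Sigma_{k,j}=\{j,\ i_k+1+j\},\quad m_{k,j}=|Q_j\cap Q_{i_k+1+j}|,\quad\psi_{k,j}=\mathbf 1_{Q(\Sigma_{k,j})}+g_{k+1}(m_{k,j}).
$$
Thus $\|\psi_{k,j}\|^2=2$, $m_{k,0}=0$, and $m_{k,j}$ is nondecreasing in $j$. The choice of $\nu_k$ gives $\tau_{2i_k+1}-\tau_{i_k}\le\varepsilon_k^2$. Consequently,
$$
Q(\Sigma_{k,j})\subset(0,2k+2),\qquad\|\psi_{k,i_k}-q_{i_k}-g_{k+1}\|^2\le2\varepsilon_k^2.\tag{2.9}
$$

Let $\mathcal Y$ consist of the unit vectors of $Y$ that are orthogonal to every $f_k$ and whose projection onto each $E_{0,k}$ is a nonnegative multiple of $g_k$. Prescribe $S0=0$ and
$$
\begin{aligned}
S(q_i+y)&=q_{i+1}+Vy&&(i\ge0,\ y\in\mathcal Y),&&\text{(I)}\\
S(q_{i_k}+f_k)&=\psi_{k,0}&&(k\ge1),&&\text{(II)}\\
S\psi_{k,j}&=\psi_{k,j+1}&&(k\ge1,\ 0\le j<i_k).&&\text{(III)}
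\end{aligned}
$$
All points in (I)–(III), and all their images, have norm $\sqrt2$. To show that $S$ is well defined and nonexpansive, it suffices to check $\langle Sx,Sx'\rangle\ge\langle x,x'\rangle$ for any two distinct entries of this list. Observe that if the first component of $x$ is $\mathbf 1_{Q(\Sigma)}$, then that of $Sx$ is the indicator of a set containing $Q(\Sigma+1)$.

Suppose first that one entry has type (I) or (II). Its index set is a singleton, so the inner product of the first components does not decrease, by Lemma 1.4. For the $Y$-components there are three cases.

- For two entries of type (I), their inner product is preserved.
- If an entry has type (II), their inner product is zero before and after.
- For types (I) and (III), it changes from $m_{k,j}\langle y,g_{k+1}\rangle$ to $m_{k,j+1}\langle y,g_{k+1}\rangle$, which is no smaller.

Now take $\psi_{k,j}$ and $\psi_{k',j'}$. If $k<k'$, then (2.9) shows that their inner product is $|Q(\Sigma_{k,j})\cap Q_{j'}|$. If $k=k'$ and $j\le j'$, it is
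$$
|Q(\Sigma_{k,j})\cap Q(\Sigma_{k,j'})|+m_{k,j}=2-|Q(\Sigma_{k,j})\setminus Q(\Sigma_{k,j'})| .
$$
By Lemma 1.4, neither expression decreases when $j$ and $j'$ both increase by one. Lemma 1.2 now extends $S$ to $H$.

*Step 3. The orbit.* Take $x_1=q_1+g_1$. Let $\{\tilde x_n\}$ be the orbit of $x_1$ with the weights $\gamma_n$ in place of $\alpha_n$. Both orbits lie in the ball of radius $\sqrt2$. Since every step is nonexpansive, errors accumulate at most additively. In particular, $\|x_n-\tilde x_n\|\le3\varepsilon_0$.

Put $\delta_k=\|\tilde x_{a_k}-q_{i_k}-g_k\|$, so that $\delta_1=0$. We follow the orbit through the three parts of $[a_k,a_{k+1})$.

On $[a_k,c_k)$, compare $\tilde x_n$ with $q_{i_k}+y_n$. Whenever $\gamma_n\ne0$, we have $y_n\in\mathcal Y$, so (I) applies. Lemma 2.2(a) and (2.8) give
$$
\|\tilde x_{c_k}-q_{i_k}-f_k\|\le\delta_k+\varepsilon_k+2c_k\nu_k^{-2}.
$$
Since $\gamma_{c_k}=1$, rule (II) yields
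$$
\|\tilde x_{c_k+1}-\psi_{k,0}\|\le\delta_k+O(\varepsilon_k).\tag{2.10}
$$

The rest of $[c_k,d_k)$ consists of zeros and exactly $i_k$ ones. Each one advances $\psi_{k,j}$ by (III). By Lemma 2.2(b), each zero moves $\psi_{k,j}$ by at most $\lambda:=\varepsilon_{k+1}/a_{k+1}$. There are fewer than $a_{k+1}$ zeros, so (2.9) gives
$$
\|\tilde x_{d_k}-q_{i_k}-g_{k+1}\|\le\delta_k+O(\varepsilon_k).\tag{2.11}
$$

On $[d_k,a_{k+1})$ the weights are arbitrary. Put $X_i=q_i+g_{k+1}$, so that $SX_i=X_{i+1}$ and $\|U^{(1)}X_i-X_i\|\le\lambda$. Define $\varphi_n(i)=\|\tilde x_n-X_i\|$ for $i\ge0$, and $\varphi_n(i)=3$ for $i<0$. Then $\varphi_n\le3$, and for every integer $i$,
$$
\varphi_{n+1}(i)\le\alpha_n\varphi_n(i-1)+\beta_n\varphi_n(i)+\lambda .
$$
For $i=0$ this uses $\|S\tilde x_n-X_0\|\le3$.

Let $\xi$ be a sum of independent Bernoulli variables with means $\alpha_n$, $d_k\le n<a_{k+1}$. Iterating the last inequality gives
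$$
\delta_{k+1}\le\mathbb E\,\varphi_{d_k}(i_{k+1}-\xi)+\varepsilon_{k+1}.
$$
By the minimality in (2.7), $\mathbb E(\xi-\nu_k^4+\nu_k^3)^2\le\nu_k^4+1$. Chebyshev's inequality shows that, outside an event of probability at most $2\nu_k^{-2}$,
$$
i_k\le i_{k+1}-\xi\le i_k+2\nu_k^3 .
$$
From (2.8) and (2.11), we conclude that
$$
\delta_{k+1}\le\delta_k+O(\varepsilon_k)+\sqrt{8/\nu_k}+6\nu_k^{-2}\le\delta_k+O(\varepsilon_k).
$$

All implied constants are absolute, so $\sup_k\delta_k=O(\varepsilon_0)$. In view of (2.10), a sufficiently small $\varepsilon_0$ gives
$$
\|x_{a_k}-q_{i_k}-g_k\|\le\tfrac14,\qquad\|x_{c_k+1}-\psi_{k,0}\|\le\tfrac14\qquad(k\ge1).
$$
Therefore $\langle x_{a_k},q_0\rangle\le\frac14$ and $\langle x_{c_k+1},q_0\rangle\ge\frac34$ for all $k$, and $\{x_n\}$ has no weak limit. □

The two theorems give the criterion.

**Corollary 2.4.** *A sequence $\{\alpha_n\}\subset[0,1]$ is admissible if and only if it satisfies (W1) and (W2).*

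*Proof.* Only the necessity of (W1) remains. Let $S$ be the rotation of $\mathbb R^2$ through $\pi/2$, and let $F,A,M,B,e_n$ vanish. Then $\Omega=\{0\}$ and $\|x_{n+1}\|^2=(1-2\alpha_n\beta_n)\|x_n\|^2$. Each factor is at least $\frac12$. If (W1) fails and $x_1\ne0$, the norms have a positive limit. □

**Corollary 2.5.** *Assume (H1)–(H3) and (W1). If $\limsup(\alpha_{n+1}-\alpha_n)<1$, or if $\dim H<\infty$, then (1.1) converges weakly to a point of $\Omega$. The first alternative includes convergent weights, weights bounded away from $0$, and weights bounded away from $1$.*

*Proof.* If (W2) fails for a large $K$, the rounded string contains a zero immediately followed by a one. Thus $\alpha_{j+1}-\alpha_j\ge1-2/K$ for some $j\ge K$. Hence the first alternative implies (W2). In finite dimensions, Step 1 of Theorem 2.1 already proves convergence, because the distance to the cluster point in $\Omega$ is nonincreasing. □

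**Example 2.6.** Let $H$ have the orthonormal basis $\{b_i\}_{i\in\mathbb Z}\cup\{h_k\}_{k\ge1}$, and define a linear isometry by $Sb_i=b_{i+1}$ and $Sh_k=h_k$. Let $F,A,M,e_n$ vanish, and let $r_n=t_n=1$.

Choose distinct integers $u_1,v_1,u_2,v_2,\dots$ with $p_k:=u_{k+1}-v_k\ge1$. On $E_k=\operatorname{span}\{b_{u_k},h_k,b_{v_k}\}$, the cyclic permutation $b_{u_k}\mapsto h_k\mapsto b_{v_k}\mapsto b_{u_k}$ is a rotation $\exp\Gamma_k$, with $\Gamma_k$ skew of norm $2\pi/3$. Let $B=-\Gamma_k/L_k$ on $E_k$, and let $B=0$ on the orthogonal complement of all the $E_k$. Choose the integer $L_k$ so large that, on $E_k$,
$$
\|J_1^{L_k}-\exp\Gamma_k\|\le2^{-k}/24,\qquad\|J_1-I\|\le2^{-k}/24 .
$$
Concatenate the weight blocks $(0^{L_k},\frac12,0^{L_k},1^{p_k})$. Then (W1) holds. Starting from $b_{u_1}$, the orbit passes during the $k$th block within $\frac18$ of $h_k$ and of each of $b_{v_k},b_{v_k+1},\dots,b_{u_{k+1}}$.

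(a) Take $u_k=k$ and $v_k=-k$. Every block then visits neighborhoods of $h_k$ and of $b_0$, so there is no weak limit.

(b) Take $u_k=2k-1$ and $v_k=2k$. Then $p_k=1$, and (W2) holds with $K=4$. The orbit converges weakly to a solution, although $\limsup\|x_n-Sx_n\|\ge\sqrt2-\frac14$.

A perturbation of total size at most $\frac1{16}$ puts all weights in $(0,1)$ and moves the orbit by at most $\frac18$. Summable perturbations do not affect (W1) or (W2), so both phenomena persist.

**Remark 2.7.** Admissibility refers to all step sizes allowed by (H3), and the two values of $t_n$ in Theorem 2.3 cannot always be reduced to one. The concatenation of the blocks $(\frac12,(0,1)^k)$ violates (W2). Nevertheless, under (H1)–(H3) it gives weak convergence whenever both step sizes are constant.

To see this, remove the errors as before and write $U_n=U$. By (2.1), $\sigma_j\to0$ along the zeros, and $\rho_j+\sigma_j\to0$ along the weights $\frac12$. By (2.3), $\rho_j\to0$ along the first zeros of the blocks. Along the zeros of one block, $\|x_j-SUx_j\|$ is nonincreasing and differs from $\rho_j$ by at most $\sigma_j$. Together with (2.3), this gives $\rho_n\to0$, and Step 2 of Theorem 2.1 applies. We have not determined the exact class of weights for constant step sizes.
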